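# Finite sections on $\mathbb Z^d$: short chords, half-spaces and sums of squares

Claude

*Autonomous unpublished manuscript*

> **Abstract.** For finite convex sets $\Omega_n\subset\mathbb Z^d$ with $d\ge2$, we ask when the finite section method on $\ell^p$, $p\in[1,\infty]$, is governed by half-spaces alone. This happens if and only if, in every lattice direction, the length of the shortest nonempty chord of $\Omega_n$ tends to infinity. Precisely then, for all almost periodic band-dominated operators, the norms, norms of inverses and pseudospectra of the finite sections converge to those of the direct sum of the half-space compressions. Precisely then, too, the Baxter–Gohberg–Feldman stability criterion holds for all scalar Wiener symbols. Such domains exist in every dimension. The balls $|x|^2\le N$ qualify along a set of $N$ of density one if $d\le3$, and along no sequence if $d\ge4$. For scalar Wiener symbols we also find the exact stability criterion for the sequence of all these balls, and for planar discs of integer radius.

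*Mathematics subject classification (2020):* 47B35; Secondary 47A10, 65J10, 11P21.
*Keywords and phrases:* finite sections, stability indicators, pseudospectrum, lattice points

## 1 Introduction

In one dimension, the Toeplitz matrices of a scalar Wiener symbol form a stable sequence if and only if the symbol has no zeros and winding number zero [1, 7]. Here *stable* means $\limsup\|A_n^{-1}\|<\infty$, with $\|T^{-1}\|:=\infty$ for non-invertible $T$. On $\mathbb Z^d$ one must also choose the shape of the truncation, and every corner contributes the invertibility of an operator on a cone as a further condition.

**Round domains.** Lindner and Schmeckpeper [13] express the $\limsup$ of $\|A_n\|$, $\|A_n^{-1}\|$ and $\operatorname{Spec}_\varepsilon A_n$ through a set of stability indicators, and they determine on $\mathbb Z$ when these are limits. In their §8.3 they note that, for a disc, compressions to half planes enter. Since half-spaces are much more tractable than cones, we ask:

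- (Q1) For which convex domains do half-spaces alone decide stability?
- (Q2) Is each $\limsup$ then a limit?
- (Q3) Are discs and balls such domains?
- (Q4) If not, which stability indicators are missing?

**The operators.** Fix $d\ge2$, $p\in[1,\infty]$ and $s\in\mathbb N$. For $U\subset\mathbb Z^d$, write $\ell^p(U)$ for $\ell^p(U\times\{1,\dots,s\})$ and $P_U$ for the coordinate projection onto it. Put $(S_m\xi)(y)=\xi(y-m)$.

A *band operator* is a finite sum $\sum a_mS_m$ with bounded coefficients $a_m:\mathbb Z^d\to\mathbb C^{s\times s}$. Norm limits of band operators are *band-dominated*. An operator is *almost periodic* if it is a norm limit of band operators whose coefficients are trigonometric polynomials $\sum_\theta C_\theta e^{2\pi i\theta\cdot y}$, $\theta\in\mathbb R^d$. Constant and periodic coefficients are included.

**Approximants.** A band-dominated $B$ gives the family $(P_UBP_U)_U$, indexed by the nonempty sets $U\subset\mathbb Z^d$, each member acting on $\ell^p(U)$. Let $\mathcal S$ be the closed algebra generated by these families in the norm $\sup_U\|\cdot\|$. Let $\mathcal S_{\rm AP}$ be the closed subalgebra generated by those with almost periodic $B$. For $A=(A_U)\in\mathcal S$, the matrices $A_n:=A_{\Omega_n}$ are the pure and composed finite sections of [13]. We compare them with the $\ell^p$-direct sum
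$$A_\flat:=\bigoplus_H A_H$$
over all *rational half-spaces* $H=\{y\in\mathbb Z^d:v\cdot y\le k\}$, where $v\in\mathbb Z^d\setminus\{0\}$ and $k\in\mathbb Z$.

**Chords.** We call $\Omega\subset\mathbb Z^d$ *convex* if $\Omega=\mathbb Z^d\cap\operatorname{conv}\Omega$. For a primitive vector $w\in\mathbb Z^d$, a *chord* in direction $w$ is a nonempty set $\Omega\cap(x+\mathbb Zw)$. Let $\operatorname{ch}_w(\Omega)$ be the least cardinality of such a chord. A sequence of nonempty finite convex sets $\Omega_n$ has *long chords* if
$$\operatorname{ch}_w(\Omega_n)\to\infty\quad\text{for every primitive }w.$$

**Our results.** Long chords are the exact answer to (Q1). They also imply, for all $A\in\mathcal S_{\rm AP}$ and $\varepsilon>0$,
$$\|A_n\|\to\|A_\flat\|,\qquad \|A_n^{-1}\|\to\|A_\flat^{-1}\|,\qquad \operatorname{Spec}_\varepsilon A_n\to\operatorname{Spec}_\varepsilon A_\flat, \tag{1}$$
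the last in the Hausdorff metric (Theorem 5.1). These limits do not depend on the domains. For scalar Wiener symbols, the one-dimensional stability criterion then holds unchanged (Corollary 5.2).

The answer to (Q3) depends on the dimension. The balls
$$\mathbb B_N:=\{x\in\mathbb Z^d:|x|^2\le N\},\qquad N\in\mathbb N,$$
have long chords along a set of density one if $d\le3$, and along no sequence if $d\ge4$ (Theorem 6.1). For scalar Wiener symbols, (Q4) is answered by finite Toeplitz determinants attached to slices of the ball (Theorem 7.2).

**History.** Finite sections of convolutions on polygons and polyhedra go back to Kozak and Simonenko [9]. Maximenko [15] studied the limits of the norms of inverses and of pseudospectra for expanding polyhedra. Rabinovich, Roch and Silbermann [16] developed the theory for band-dominated operators. On $\mathbb Z$, they obtained convergence for almost periodic coefficients along a subsequence adapted to the operator [17].

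The closest predecessor, besides [13], is Lindner [11, 12]. For dilates of a starlike set, he characterises stability through compressions of limit operators to *geometric limits* of the domains. Our analytic tools are known: localisation of the lower norm [3, 4, 14] and half-space factorisation [6].

**What is new here?** We determine when all geometric limits look locally like half-spaces, prove that the limits (1) then exist, and carry out the arithmetic for balls. To our knowledge these questions have not been treated before. Outside the scalar convolution case we do not decide when $A_\flat$ is invertible.

## 2 Two examples

Let $W$ be the Wiener algebra of all $a(z)=\sum a_mz^m$ on $\mathbb T^d$ with $\|a\|_W=\sum|a_m|<\infty$. Put $L(a)=\sum a_mS_m$ and $T_U(a)=P_UL(a)P_U$. By the Wiener–Lévy theorem, a zero-free $a\in W$ equals $z^me^b$ with $b\in W$, where $m$ is its vector of winding numbers. So $\exp W$ consists of the symbols that have no zeros and whose winding numbers vanish.

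For $f$ in one variable, let $\Delta_\ell(f)=\det(f_{i-j})_{i,j=1}^\ell$. If $f=f_{-1}t^{-1}+f_0+f_1t+f_2t^2$, the matrix is Hessenberg, and
$$\Delta_\ell=f_0\Delta_{\ell-1}-f_{-1}f_1\Delta_{\ell-2}+f_{-1}^2f_2\Delta_{\ell-3},\qquad \Delta_0=1,\quad\Delta_{-1}=\Delta_{-2}=0. \tag{2}$$
If $a(z)=f(z^w)$ and $\Omega$ is finite and convex, then $T_\Omega(a)$ is a direct sum of Toeplitz matrices of $f$, one for each chord in direction $w$.

**Example 2.1 (three diagonals).** Let $w=(1,1,0,\dots,0)$ and $a(z)=f(z^w)$, where
$$f(t)=27t^{-1}-36t+16t^2=36\,(1-\tfrac23t)^2(1+\tfrac34t^{-1}).$$
Then $a\in\exp W$. By Lemma 3.3 below, the compressions to all half-spaces have uniformly bounded inverses. By (2), $\Delta_1=0$ and $\Delta_\ell>0$ for $\ell\ge2$. So $T_{\mathbb B_N}(a)$ is singular exactly when $\operatorname{ch}_w(\mathbb B_N)=1$.

Reflection in $w^\perp$ preserves each chord in direction $w$. A one-point chord is therefore a point $x=(c,-c,x_3,\dots,x_d)$, and for such points $|x\pm w|^2=|x|^2+2$. Hence
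$$T_{\mathbb B_N}(a)\text{ is singular}\iff N\text{ or }N-1\text{ has the form }2c^2+x_3^2+\dots+x_d^2.$$

For planar discs of integer radius $n$, this is Pell's equation $n^2-2c^2=1$. The singular radii are $n=1,3,17,99,577,\dots$. At all other radii the inverses are uniformly bounded, by the one-dimensional theorem.

For $d\ge4$, *every* section is singular. Indeed, let $M$ be the odd one of $N-1$ and $N$. By the three-square theorem, $2M=i^2+j^2+(2c)^2$ with $i,j$ odd. Thus $M=2c^2+(\frac{i+j}2)^2+(\frac{i-j}2)^2$. □

**Example 2.2 (a body with long chords).** Let $K\subset\mathbb R^d$ be a convex body with $0$ in its interior. For all primitive $w$, choose $\epsilon_w>0$ with $\sum\epsilon_w|w|\le\delta$, and form the Minkowski sum
$$K'=K+\sum_w\epsilon_w[-w,w].$$
Each point of $nK'$ lies on a translate of $n\epsilon_w[-w,w]$ contained in $nK'$. Hence $\operatorname{ch}_w(nK'\cap\mathbb Z^d)\ge\lfloor2n\epsilon_w\rfloor$. So within Hausdorff distance $\delta$ of $K$ there is a body whose dilates have long chords. □

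## 3 Tools and notations

**Lower norms and pseudospectra.** Put $\nu(T)=\inf_{\|\xi\|=1}\|T\xi\|$ and $\mu(T)=1/\|T^{-1}\|$. Then $|\mu(T)-\mu(T')|\le\|T-T'\|$. If the sup-norms of the diagonals of $T$ are summable, then
$$\mu(T)=\min\{\nu(T),\nu(T^\top)\},$$
where the transpose acts on the space with the conjugate exponent. For finite square matrices, $\mu=\nu$. Also,
$$\|A_\flat\|=\sup_H\|A_H\|,\qquad \mu(A_\flat)=\inf_H\mu(A_H).$$

Let $\operatorname{Spec}_\varepsilon T=\{\lambda:\mu(T-\lambda I)\le\varepsilon\}$. On $\ell^p$ spaces and for $\varepsilon>0$, this is the closure of $\{\lambda:\mu(T-\lambda I)<\varepsilon\}$, by Globevnik and Shargorodsky [5, 18]. We write $Q_r=[-r,r]^d\cap\mathbb Z^d$ and measure diameters in the maximum norm.

**Localisation.** The next lemma is a version of the arguments in [3, 4, 14].

**Lemma 3.1.** *Let $\alpha_m\ge0$ with $\sum_m\alpha_m<\infty$, and let $\eta>0$. There is $L$ with the following property. Let $T=\sum t_mS_m$ act on some $\ell^p(U)$, with $\|t_m\|_\infty\le\alpha_m$, and put $q(\xi)=\|T\xi\|/\|\xi\|$. For every $\xi\ne0$ there are $\xi',\xi''\ne0$, whose supports lie in $\operatorname{supp}\xi$ and have diameter at most $L$, such that*
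$$q(\xi')\le q(\xi)+\eta,\qquad q(\xi'')\ge q(\xi)-\eta.$$

**Proof.** Let $\phi(y)=\max(0,R-|y|_\infty)$. The ratios $\|S_m\phi-\phi\|_p/\|\phi\|_p$ are at most $2$ and tend to $0$ as $R\to\infty$. So, for large $R$,
$$\sum_m\alpha_m\|S_m\phi-\phi\|_p\le\tfrac\eta2\|\phi\|_p. \tag{3}$$
Put $\phi_k=S_k\phi$. Taking $\ell^p$ norms also over $k\in\mathbb Z^d$, we have
$$\|(\phi_k\xi)_k\|=\|\phi\|_p\|\xi\|,\qquad \|(T\phi_k\xi-\phi_kT\xi)_k\|\le\tfrac\eta2\|\phi\|_p\|\xi\|.$$
Thus $\|(T\phi_k\xi)_k\|/\|(\phi_k\xi)_k\|$ is within $\eta/2$ of $q(\xi)$. This quotient lies between the infimum and the supremum of $q(\phi_k\xi)$ over those $k$ with $\phi_k\xi\ne0$. Choose $\xi',\xi''$ among these vectors and put $L=2R$. ∎

**Geometric limits.** Subsets of $\mathbb Z^d$ *converge* if their characteristic functions converge pointwise. A *geometric limit* of $(\Omega_n)$ is a limit of sets $\Omega_{n_j}-x_j$ with $n_j\to\infty$ and $x_j\in\Omega_{n_j}$. The following is a form of the criterion in [11, 12]. The uniformity condition is removed by the method of [14].

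**Lemma 3.2.** *Let $a\in W$ and let the sets $\Omega_n$ be finite and nonempty. Then $(T_{\Omega_n}(a))$ is stable if and only if $T_U(a)$ is invertible for every geometric limit $U$.*

**Proof.** If $\Omega_{n_j}-x_j\to U$ and $\xi$ has finite support in $U$, then $\|T_{\Omega_{n_j}-x_j}(a)\xi\|\to\|T_U(a)\xi\|$. The same holds for the transposes. By Lemma 3.1, lower norms can be computed on finitely supported vectors. So $\mu(T_U(a))\ge\liminf\mu(T_{\Omega_n}(a))$.

Conversely, suppose that $\nu_j:=\nu(T_{\Omega_{n_j}}(a))\to0$. Let $L_k$ correspond to $\eta=2^{-k}$ in Lemma 3.1. Start from a minimiser for $\nu_j$ and apply the lemma successively with $k=j,j-1,\dots,1$. This gives unit vectors $\xi_{j,k}$ whose supports increase with $k$ and have diameter at most $L_k$, and
$$\|T_{\Omega_{n_j}}(a)\xi_{j,k}\|\le\nu_j+2^{1-k}.$$
Take $x_j\in\operatorname{supp}\xi_{j,1}$, so that $S_{-x_j}\xi_{j,k}$ is supported in $Q_{L_k}$. Along a subsequence, $\Omega_{n_j}-x_j\to U$ and, for each $k$, these vectors converge to a unit vector $\xi_k\in\ell^p(U)$. Since $\|T_U(a)\xi_k\|\le2^{1-k}$, the operator $T_U(a)$ is not invertible. ∎

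**Factorisation.** For $b\in W$ and $M\subset\mathbb Z^d$, put $b_M=\sum_{m\in M}b_mz^m$. Call $u\in\mathbb R^d$ *irrational* if $u\cdot m\ne0$ for all $m\in\mathbb Z^d\setminus\{0\}$. The next lemma is the classical Wiener–Hopf argument, cf. [6].

**Lemma 3.3.**

**a)** *Let $\mathbb Z^d$ be the disjoint union of a subgroup $\Lambda$ and two sets $\Pi$ and $-\Pi$. If $U+\Pi\subset U$ and $b\in W$, then*
$$T_U(z^me^b)=T_U(e^{b_{-\Pi}})\,T_U(z^me^{b_\Lambda})\,T_U(e^{b_\Pi}),$$
*and the outer factors have the inverses $T_U(e^{-b_{-\Pi}})$ and $T_U(e^{-b_\Pi})$.*

**b)** *For every half-space $H$, rational or not, $\|T_H(e^b)^{-1}\|\le e^{\|b\|_W}$.*

**c)** *If $a\in W$, $u$ is irrational, $U=\{y:u\cdot y\le0\}$ and $T_U(a)$ is invertible, then $a\in\exp W$.*

**Proof.** a) The assumption gives $L(b_\Pi)P_U=P_UL(b_\Pi)P_U$ and $P_UL(b_{-\Pi})=P_UL(b_{-\Pi})P_U$. These identities pass to the exponentials, which proves both claims.

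b) If $u$ is the outer normal of $H$, apply a) with $\Pi=\{m:u\cdot m<0\}$ and $\Lambda=\{m:u\cdot m=0\}$. Since $P_H$ commutes with $L(b_\Lambda)$, the middle factor has the inverse $T_H(e^{-b_\Lambda})$. Now multiply the three norm bounds.

c) If $a(\zeta)=0$, then $L(a)$ annihilates $\chi(y)=\zeta^{-y}$. So $\|L(a)(\phi\chi)\|\le\sum|a_m|\|S_m\phi-\phi\|_p$. Moving the function $\phi$ from (3) into $U$ gives $\nu(T_U(a))=0$, a contradiction. Hence $a=z^me^b$. By a) with $\Lambda=\{0\}$, the truncated shift $T_U(z^m)$ is invertible. This forces $U+m=U$, so $m=0$. ∎

## 4 Long chords make the boundary flat

**Proposition 4.1.** *Let $(\Omega_n)$ have long chords.*

**a)** *For every finite $F\subset\mathbb Z^d$ there is $n_0$ such that, for all $n\ge n_0$ and $x\in\Omega_n$, the set $\Omega_n$ agrees on $x+F$ with a rational half-space.*

**b)** *If $u$ is irrational and $x_n$ maximises $u\cdot x$ on $\Omega_n$, then $\Omega_n-x_n\to\{y:u\cdot y\le0\}$.*

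**Proof.** For each fixed $w\in\mathbb Z^d$, primitive or not, and all large $n$,
$$y\in\Omega_n\quad\Longrightarrow\quad y+2w\in\Omega_n\ \text{ or }\ y-2w\in\Omega_n. \tag{4}$$

a) By compactness, it suffices to show that every geometric limit $U$ agrees on $F$ with a rational half-space. Such a $U$ is convex and satisfies (4) for all $w$.

We first claim that, for each $w$,
$$U+w\subset U\quad\text{or}\quad U-w\subset U. \tag{5}$$
Otherwise there are $y,y'\in U$ with $y+w\notin U$ and $y'-w\notin U$. Convexity and (4) give $y-2w\in U$ and $y'+2w\in U$. Put $e=y'-y$ and apply (4) at $y'$ with the vector $e$.

- If $y'+2e\in U$, then $y'+e\in U$. The midpoint of $y'+e$ and $y-2w$ is $y'-w$, a contradiction.
- If $y'-2e=y-e\in U$, then the midpoint of $y-e$ and $y'+2w$ is $y+w$, again a contradiction.

This proves (5). Let $\Pi=\{w:U+w\subset U\}$. It is a semigroup containing $0$.

Suppose that the convex hulls of $F\cap U$ and $F\setminus U$ meet. The convex weights can be taken rational. Clearing denominators gives
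$$y_1+\dots+y_k=y_1'+\dots+y_k',\qquad y_i\in U,\quad y_i'\notin U.$$
No $w_i:=y_i'-y_i$ lies in $\Pi$, so all $-w_i$ do, by (5). But then $w_1=\sum_{i\ge2}(-w_i)\in\Pi$, which is impossible. The two hulls are therefore disjoint, and a rational hyperplane separates them strictly.

b) If $u\cdot w>0$, then neither $x_n+w$ nor $x_n+2w$ lies in $\Omega_n$. By (4) and convexity, $x_n-w\in\Omega_n$ for large $n$. ∎

## 5 When do half-spaces decide?

**Theorem 5.1.** *For nonempty finite convex sets $\Omega_n\subset\mathbb Z^d$, $d\ge2$, the following are equivalent:*

1. *$(\Omega_n)$ has long chords;*
2. *$\limsup\|A_n^{-1}\|\le\|A_\flat^{-1}\|$ for all $A\in\mathcal S$;*
3. *the limits (1) hold for all $A\in\mathcal S_{\rm AP}$ and $\varepsilon>0$;*
4. *$(T_{\Omega_n}(a))$ is stable for every scalar trigonometric polynomial $a\in\exp W$.*

**Proof.** Since $\|\cdot\|$ and $\mu$ are Lipschitz, we may prove the assertions about them for a finite sum-product $A$ of compressed band operators. In the almost periodic case we may assume that the coefficients are trigonometric polynomials. For such $A$ there is $r$ with the following properties:

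- all $A_U$ have bandwidth at most $r$ and uniformly bounded entries;
- row $y$ and column $y$ of $A_U$ depend only on $U\cap(y+Q_r)$.

In particular, Lemma 3.1 applies to all $A_U$ with the same $L$.

*$1\Rightarrow2$.* Fix $\eta>0$ and localise a nonzero $\xi\in\ell^p(\Omega_n)$ to $\xi'$ by Lemma 3.1. Take $x\in\operatorname{supp}\xi'$. For $n\ge n_0(\eta)$, Proposition 4.1 a) gives a rational half-space $H$ that agrees with $\Omega_n$ on $x+Q_{L+r}$. Then $A_n\xi'=A_H\xi'$, and so
$$\|A_n\xi\|/\|\xi\|\ge\mu(A_\flat)-\eta.$$
The same argument with $\xi''$ bounds this quotient above by $\|A_\flat\|+\eta$. Hence
$$\liminf\mu(A_n)\ge\mu(A_\flat),\qquad\limsup\|A_n\|\le\|A_\flat\|. \tag{6}$$

*$1\Rightarrow3$.* We show that every finite piece of every $A_H$ reappears, up to a small error, in *all* $A_n$ with large $n$.

Let $\theta_1,\dots,\theta_l$ be the frequencies occurring in $A$. Put
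$$\Theta(t)=(\theta_i\cdot t)_i\in(\mathbb R/\mathbb Z)^l,\qquad G=\overline{\Theta(\mathbb Z^d)}.$$
Let $A^t$ arise from $A$ by replacing each band operator $B$ by $S_{-t}BS_t$, so that $S_{-t}A_US_t=A^t_{U-t}$. Given $\eta>0$, there is an open neighbourhood $O$ of $0$ in $G$ with
$$\sup_U\|A^t_U-A_U\|\le\eta\quad\text{whenever }\Theta(t)\in O.$$

Fix $H=\{y:v\cdot y\le k\}$ and a finitely supported unit vector $\xi\in\ell^p(H)$. Put $F=\operatorname{supp}\xi+Q_r$ and $J=(k+\frac13,k+\frac23)$. For all $u$ close to $v$,
$$H\cap F=\{y\in F:u\cdot y\le c\}\quad\text{for every }c\in J. \tag{7}$$
Choose such a $u$ that is irrational and lies on no line spanned by a nonzero element of the countable group $\Gamma=\mathbb Z^d+\sum_i\mathbb Z\theta_i$. This is possible because $d\ge2$.

The subgroup $\{(\Theta(z),u\cdot z):z\in\mathbb Z^d\}$ is dense in $G\times\mathbb R$. To see this, note that a character of $G\times\mathbb R$ restricts to it as $z\mapsto e^{2\pi i(\theta+\tau u)\cdot z}$, with $\theta\in\sum_i\mathbb Z\theta_i$ and $\tau\in\mathbb R$. If this restriction is trivial, then $\tau u\in\Gamma$, so $\tau=0$. The character is then trivial on the dense subgroup $\Theta(\mathbb Z^d)\times\mathbb R$.

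Consequently the open sets $O-\Theta(z)$ with $-u\cdot z\in J$ cover $G$, and finitely many of them suffice. Let $x_n$ be as in Proposition 4.1 b). We can choose $z_n$ from a fixed finite set so that $-u\cdot z_n\in J$ and $t_n:=x_n+z_n$ satisfies $\Theta(t_n)\in O$. By Proposition 4.1 b) and (7), $\Omega_n-t_n$ agrees with $H$ on $F$ for all large $n$. Therefore
$$\|A_nS_{t_n}\xi\|=\|A^{t_n}_H\xi\|,$$
and this is within $\eta$ of $\|A_H\xi\|$. The same argument applies to the transposes.

By Lemma 3.1, norms and lower norms can be computed on finitely supported vectors. So, for every $H$,
$$\limsup\mu(A_n)\le\mu(A_H),\qquad\liminf\|A_n\|\ge\|A_H\|.$$
Together with (6), this gives the first two limits in (1).

Now let $A\in\mathcal S_{\rm AP}$ be arbitrary and apply the result to $A-\lambda I$. The 1-Lipschitz functions $\lambda\mapsto\mu(A_n-\lambda I)$ converge pointwise, hence locally uniformly, to $\mu(A_\flat-\lambda I)$. Thus
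$$\{\lambda:\mu(A_\flat-\lambda I)<\varepsilon\}\subset\liminf\operatorname{Spec}_\varepsilon A_n\subset\limsup\operatorname{Spec}_\varepsilon A_n\subset\operatorname{Spec}_\varepsilon A_\flat.$$
The first set is dense in the last, and all the pseudospectra lie in one bounded set. Hausdorff convergence follows.

*$2\Rightarrow4$ and $3\Rightarrow4$.* Both follow from Lemma 3.3 b).

*$4\Rightarrow1$.* Suppose that $\operatorname{ch}_w(\Omega_n)=\ell$ for infinitely many $n$. Put $f(t)=(1-\alpha t)^2(1-\alpha t^{-1})$ and $\sigma=\alpha^2$. By (2),
$$\sum_{k\ge0}\Delta_k(f)x^k=\frac1{(1-x)(1-\sigma x)^2},\qquad\text{so}\qquad\Delta_\ell(f)=\sum_{j=0}^\ell(j+1)\sigma^j.$$
The product of the roots of this polynomial in $\sigma$ has modulus $1/(\ell+1)$. Hence one root satisfies $|\sigma|<1$. For this choice, $a(z)=f(z^w)$ belongs to $\exp W$, and infinitely many $T_{\Omega_n}(a)$ are singular. ∎

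**Corollary 5.2.** *Let $(\Omega_n)$ have long chords and let $a\in W$. Then $(T_{\Omega_n}(a))$ is stable if and only if $a$ has no zeros and all its winding numbers vanish. In that case $a=e^b$ and*
$$\lim\|T_{\Omega_n}(a)^{-1}\|\le e^{\|b\|_W}.$$

**Proof.** Sufficiency and the bound follow from Theorem 5.1 and Lemma 3.3 b). Necessity follows from Proposition 4.1 b) and Lemmas 3.2 and 3.3 c). ∎

**Remark 5.3.** **a)** If $A_\flat\ne0$, then (1) also gives $\kappa(A_n)\to\kappa(A_\flat)$ for the condition numbers.

**b)** The implication $1\Rightarrow3$ is false for $d=1$. The sections of the periodic block flip $\bigoplus\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ on $\{1,\dots,n\}$, with a block starting at $1$, are alternately singular and isometric. For $d\ge2$, a slightly tilted boundary meets the coefficients in all their phases.

## 6 Which balls have long chords?

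Given $A\in\mathcal S_{\rm AP}$ and $\eta>0$, call $N$ *exceptional* if $|\mu(A_{\mathbb B_N})-\mu(A_\flat)|>\eta$.

**Theorem 6.1.**

**a)** *For $d\in\{2,3\}$ there is a set $\mathcal G\subset\mathbb N$ of density one such that $(\mathbb B_N)_{N\in\mathcal G}$ has long chords. For fixed $A$ and $\eta$, the number of exceptional $N\le X$ is*
$$O(\sqrt X)\quad\text{if }d=2,\qquad O\big(X/\sqrt{\log X}\big)\quad\text{if }d=3.$$

**b)** *For $d=2$, only $O(\log X)$ of the discs of radius $n+\frac12$ with $n\le X$ are exceptional. No sequence of discs of integer radius has long chords.*

**c)** *For $d\ge4$, no sequence of balls $\mathbb B_N$ has long chords.*

*Each of the three orders of growth is attained by a scalar banded convolution operator.*

**Proof.** For primitive $w$, put $R_w(x)=|w|^2|x|^2-(w\cdot x)^2$. This defines a positive definite integral quadratic form on $\mathbb Z^d/\mathbb Zw\cong\mathbb Z^{d-1}$.

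Suppose that the chord of $\mathbb B_N$ through $x$ has $\ell$ points. The corresponding chord of the Euclidean ball has length $2\sqrt{N-R_w(x)/|w|^2}$, and this is less than $(\ell+1)|w|$. Hence
$$0\le|w|^2N-R_w(x)<\tfrac14(\ell+1)^2|w|^4. \tag{8}$$

a) Let $\mathcal E_j$ be the set of $N$ such that $\operatorname{ch}_w(\mathbb B_N)\le j$ for some primitive $w$ with $|w|\le j$. A positive form in one variable takes $O(\sqrt X)$ values up to $X$. A positive definite integral binary form takes $O(X/\sqrt{\log X})$ values up to $X$, by Bernays [2]. By (8), the counting function of each $\mathcal E_j$ obeys the respective bound.

All exceptional $N$ lie in a single $\mathcal E_j$. Otherwise we could pick exceptional numbers $N_j\notin\mathcal E_j$. The sequence $(\mathbb B_{N_j})$ would have long chords, contradicting Theorem 5.1.

Next choose $X_1<X_2<\dots$ with $|\mathcal E_j\cap[1,X]|\le X/j$ for $X\ge X_j$. Put
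$$\mathcal G=\mathbb N\setminus\bigcup_j\big(\mathcal E_j\cap[X_j,X_{j+1})\big).$$
Since the sets $\mathcal E_j$ increase, $\mathcal G$ has density one and meets each $\mathcal E_j$ in a finite set.

b) The disc of radius $n+\frac12$ is $\mathbb B_N$ with $N=n^2+n$. Put $D=|w|^2$ and let $v$ be $w$ rotated by a right angle. Then $R_w(x)=k^2$ with $k=v\cdot x$. By (8), the number
$$D(2n+1)^2-(2k)^2=4(DN-k^2)+D$$
takes one of finitely many positive values when $w$ and $\ell$ are fixed. If $D$ is a square, each such equation has finitely many solutions. Otherwise its solutions form finitely many orbits under powers of a fundamental Pell unit, so there are $O(\log X)$ with $n\le X$. Hence $n^2+n\in\mathcal E_j$ for only $O(\log X)$ values $n\le X$.

For integer radius $n$, the point $(0,n)$ is a one-point chord.

c) Example 2.1 shows that $\operatorname{ch}_w(\mathbb B_N)=1$ for $w=(1,1,0,\dots,0)$ and all $N$.

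For sharpness, take $f$ from Example 2.1 and $a(z)=f(z_1)$. Then $\mu(A_\flat)>0$, while $T_{\mathbb B_N}(a)$ is singular exactly when $N$ is a sum of $d-1$ squares. This gives the orders in a), using Landau's theorem [10] for $d=3$. For b), the operator of Example 2.1 has a singular section whenever $n^2+n=2c^2$. This is the Pell equation $(2n+1)^2-8c^2=1$, with solutions $n=1,8,49,288,\dots$. ∎

## 7 The missing stability indicators of a ball

We now keep the short chords and restrict ourselves to scalar symbols. Let $\Lambda$ be the set of lattice points in a rational subspace of dimension between $1$ and $d-1$. A nonempty set $E=(x+\Lambda)\cap\mathbb B_N$ is a *$\Lambda$-slice*. Given $b\in W$, call this slice *regular* if
$$\det T_E(e^{b_\Lambda})\ne0.$$
For $\Lambda=\mathbb Zw$, the slices are chords. If $E$ has $\ell$ points, the determinant is $\Delta_\ell(g_w)$, where
$$g_w(t)=\exp\sum_{k\in\mathbb Z}b_{kw}t^k.$$

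**Proposition 7.1.** *Let $U$ be a geometric limit of balls $\mathbb B_{N_j}$ with $N_j\to\infty$. Either $T_U(e^b)$ is invertible for all $b\in W$, or there is a slice, occurring up to translation in infinitely many $\mathbb B_{N_j}$, such that $T_U(e^b)$ is invertible exactly when that slice is regular.*

**Proof.** After relabelling, $U=\lim(\mathbb B_{N_j}-x_j)$. Put $\varphi_j(y)=|x_j+y|^2-N_j$, so that
$$\varphi_j(y+m)=\varphi_j(y)+2(x_j+y)\cdot m+|m|^2. \tag{9}$$
Pass to a subsequence along which each of the countably many integer sequences $x_j\cdot m$ and $\varphi_j(y)$ is eventually constant or tends to $\pm\infty$. Define
$$\Lambda=\{m:x_j\cdot m\text{ is bounded}\},\qquad\Pi=\{m:x_j\cdot m\to-\infty\},$$
$$Z=\{y:\varphi_j(y)\text{ is bounded}\},\qquad V=\{y:\varphi_j(y)\to-\infty\}.$$
Then $U$ is the disjoint union of $V$ and $E:=U\cap Z$. By (9), we have $U+\Pi\subset V$ and $V+\Lambda=V$, and $Z$ is empty or a coset of $\Lambda$.

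By Lemma 3.3 a), $T_U(e^b)$ is invertible if and only if
$$T_U(e^{b_\Lambda})=T_V(e^{b_\Lambda})\oplus T_E(e^{b_\Lambda})$$
is invertible. The first summand has the inverse $T_V(e^{-b_\Lambda})$. If $E=\varnothing$ or $\Lambda=\{0\}$, we are in the first case.

Otherwise $Z\ne\varnothing$, so $|x_j|\to\infty$ and $\Lambda\ne\mathbb Z^d$. By its definition, $\Lambda$ contains all lattice points of its linear span. Since $\Lambda$ is finitely generated, (9) shows that the function $\varphi_j|_Z$ does not depend on $j$ for large $j$. For these $j$, the set $x_j+E$ is a $\Lambda$-slice of $\mathbb B_{N_j}$. ∎

**Theorem 7.2.** *Let $a\in W$ be scalar.*

**a)** *For every $d\ge2$, the sequence $(T_{\mathbb B_N}(a))_{N\in\mathbb N}$ is stable if and only if $a=e^b$ with $b\in W$ and all slices of all $\mathbb B_N$ are regular.*

**b)** *For $d=2$, the sequence $(T_{\mathbb B_{n^2}}(a))_{n\in\mathbb N}$ is stable if and only if $a=e^b$ with $b\in W$ and, for every primitive $w$,*
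$$\begin{cases}\Delta_1(g_w)\ne0&\text{if }|w|\in\mathbb N,\\ \Delta_\ell(g_w)\ne0\ \text{ for all }\ell\ge1&\text{if }|w|\notin\mathbb N.\end{cases}$$

**Proof.** Let $u$ be irrational and let $x_j$ maximise $u\cdot x$ on the $j$th ball of either sequence. Then $x_j/|x_j|\to u/|u|$. In the preceding proof this gives $\Pi=\{m:u\cdot m<0\}$, and hence $U=\{y:u\cdot y\le0\}$. So $a=e^b$ is necessary, by Lemmas 3.2 and 3.3 c). By Lemma 3.2 and Proposition 7.1, it remains to determine which slices arise from geometric limits.

a) All slices arise. Let $x$ be a point of a $\Lambda$-slice of $\mathbb B_N$. Choose $u'\in\Lambda^\perp$ with $u'\cdot m\ne0$ for all $m\in\mathbb Z^d\setminus\Lambda$, and choose $v_j\in\mathbb Z^d\cap\Lambda^\perp$ within bounded distance of $ju'$. Put
$$x_j=x+v_j,\qquad N_j=N+|x_j|^2-|x|^2.$$
Then $x_j\cdot m$ is bounded exactly for $m\in\Lambda$, and $\varphi_j(m)=|x+m|^2-N$ on $\Lambda$. So the construction in Proposition 7.1 returns the given slice.

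b) A chord with direction $w$ and $\ell$ points arises if and only if it occurs in infinitely many discs. Indeed, if the points $x_j$ lie on such chords, then $x_j\cdot w$ and $\varphi_j(0)$ are bounded by (8), so $Z=\Lambda=\mathbb Zw$. We use $D$, $v$ and $k=v\cdot x$ as in the proof of Theorem 6.1 b).

Let $D=c^2$ be a square. For fixed $\ell$ and large $n$, (8) forces $c^2n^2-k^2=0$. The line is then tangent, and $\ell=1$. This case occurs whenever $c$ divides $n$.

Now let $D$ be a non-square. *A chord that occurs once occurs infinitely often.* Take positive integers with $X^2-DY^2=1$ and $X\equiv1\pmod D$; the square of any nontrivial Pell unit provides them. Replacing $v$ by $-v$ if necessary, assume $k\ge0$. Put
$$k'=kX+DnY,\qquad n'=nX+kY>n,\qquad x'=x+\tfrac{k'-k}{D}\,v\in\mathbb Z^2.$$
Then $v\cdot x'=k'$, $w\cdot x'=w\cdot x$ and $Dn'^2-k'^2=Dn^2-k^2$. Since $D|y|^2=(v\cdot y)^2+(w\cdot y)^2$ for all $y$, we get
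$$|x'+jw|^2-n'^2=|x+jw|^2-n^2\qquad(j\in\mathbb Z).$$
So the chord reappears at radius $n'$, and the step can be repeated.

*Every length occurs at least once.* For $\ell=2i+1$, use the line $\mathbb Zw$ and $n=\lfloor i\sqrt D\rfloor+1$.

For $\ell=2i$ and $D\ge5$, let $x=\frac12w+e$ be a lattice point nearest to $\frac12w$. Either $D=5$ and $|e|=\frac12$, or $D\ge10$ and $|e|\le1/\sqrt2$. In both cases $\sqrt D-2|e|>1$. So some integer $n$ satisfies
$$(i-\tfrac12)\sqrt D+|e|\le n<(i+\tfrac12)\sqrt D-|e|,$$
and the chord through $x$ has $2i$ points.

For $\ell=2i$ and $D=2$, we may take $w=(1,1)$. On the line $(1,0)+\mathbb Zw$, each norm $\rho_j=\sqrt{j^2+(j+1)^2}$, $j\ge0$, occurs twice. Since $\rho_j\le2j+1$, we have $\rho_{j+1}-\rho_j=(4j+4)/(\rho_j+\rho_{j+1})\ge1$. Take an integer $n\in[\rho_{i-1},\rho_i)$. ∎

**Remark 7.3.** In the plane, only finitely many of these conditions can fail for a given $b$. If $\sum_{k\ne0}|b_{kw}|<\log2$, then $\|e^{-b_0}g_w-1\|_W<1$, and no $\Delta_\ell(g_w)$ vanishes. This leaves at most $\|b\|_W/\log2$ pairs $\pm w$. For each of them, $\Delta_\ell(g_w)\ne0$ for large $\ell$, by the one-dimensional theorem [1, 7, 8].
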